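# How smooth must the design density be for the internal estimator with estimated density?

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the design density is known, the internal regression estimator is asymptotically normal without any Hölder condition on that density. We determine how far this extends when the density is replaced by a kernel estimate. We consider independent data, any fixed density kernel with exponential tails, and any deterministic density bandwidth $b\to0$ with $nb^d/\log n\to\infty$. For $d\ge2$ and $2\gamma\notin\mathbb N$, we give a necessary and sufficient condition for asymptotic normality over the Hölder class of order $\gamma$. It follows that, for twice differentiable regression functions, all regression bandwidths $n^{-a}$ with $1/(d+4)<a<1/d$ can be retained if and only if $\gamma\ge\gamma_d$. The threshold $\gamma_d$ is explicit and equals $d/(d+4)$ for $2\le d\le5$. The lower bound rests on a topological obstruction that is absent for $d=1$, where a one-sided exponential kernel needs only a continuous positive density.

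**MSC:** 62G08; 62G20

**Keywords:** Asymptotic normality; Internal estimator; Estimated design density; Lower bound

## 1 Introduction

Let $(X_i,Y_i)\in\mathbb R^d\times\mathbb R$ follow the model
$$Y_i=m(X_i)+U_i,\qquad E(U_i\mid X_i)=0,\qquad 1\le i\le n,$$
where $X_i$ has density $f$. For a kernel $K$, write $K_h=h^{-d}K(\cdot/h)$. If $f$ is known, the internal estimator of $m(x)$ is
$$\widehat m_n(x)=\frac1n\sum_{i=1}^n\frac{Y_iK_h(x-X_i)}{f(X_i)}.\tag{1.1}$$
If $f$ is unknown, one takes a second kernel $L$ and a second bandwidth $b$, and uses
$$\widetilde m_n(x)=\frac1n\sum_{i=1}^n\frac{Y_iK_h(x-X_i)}{\widehat f(X_i)},\qquad \widehat f(u)=\frac1n\sum_{j=1}^nL_b(u-X_j).\tag{1.2}$$
Terms with a zero denominator are omitted.

These estimators go back to Mack and Müller [1], and Jones et al. [2] compared them with other kernel estimators. Li, Li and Chen [3] proved asymptotic normality of (1.1) for independent and $\varphi$-mixing data when $nh^d\to\infty$ and $nh^{d+4}\to0$. They impose no Hölder condition on $f$. Linton and Jacho-Chávez [4] proved asymptotic normality of (1.2) for smooth $f$ and bandwidths of the same order. Delyon and Portier [5] studied the weights $1/\widehat f(X_i)$ for a fixed integrand, under conditions in which the smoothing bias of $\widehat f$ enters to the first power.

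Several related effects are known. Estimated inverse weights can reduce variance [5, 6]. Plug-in estimators have "leave-in" and "nonlinearity" biases of order $(nb^d)^{-1}$ (Cattaneo and Jansson [7]). Quadratic functionals of a $\gamma$-smooth density have bias of order $b^{2\gamma}$ [8, 9].

We ask how far the theorem of [3] can be extended from (1.1) to (1.2). For $d\ge2$, with the best choice of $L$ and $b$ allowed in Sect. 2, all of its power bandwidths are retained exactly when the Hölder exponent of $f$ is at least
$$\gamma_d=\begin{cases}\dfrac d{d+4},&2\le d\le5,\\[2mm] \dfrac{3d}{3d+10},&6\le d\le12,\\[2mm] \dfrac{\sqrt{d^2+4d-8}-d}{2},&d\ge13.\end{cases}\tag{1.3}$$
We know of no earlier necessary smoothness condition for (1.2). The positive half also improves on the choice $b\asymp h$, which requires exponent $2$, whereas $\gamma_d<1$.

The main obstruction is a quadratic bias with Fourier symbol $|\widehat L|^2-\operatorname{Re}\widehat L$. For a real kernel, this symbol can vanish identically only if $d=1$. Two further obstructions come from the positivity of $L^2$, and they produce the other two regimes in (1.3).

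As to notation, $B$ is the closed unit ball, and $\widehat M(\xi)=\int e^{-\mathrm i\xi\cdot w}M(dw)$ for a kernel or measure $M$. The space $C^\gamma$ consists of functions on $\mathbb R^d$ with bounded derivatives of orders $0,\dots,\lceil\gamma\rceil-1$, the last being Hölder of exponent $\gamma-\lceil\gamma\rceil+1$. Positive constants $c,C$ are independent of $n$ and may change between occurrences.

## 2 Some assumptions

We take $x=0$ and write $\widetilde m_n=\widetilde m_n(0)$ and
$$N=nh^d,\qquad \lambda=nb^d,\qquad \ell=\max(b,h).$$

**Assumption 2.1** The kernel $K$ is even, infinitely differentiable and supported in $B$, with $\int K=1$. The kernel $L$ is a real Borel function with $\int L=1$ and $|L(w)|\le Ce^{-c|w|}$ for all $w$.

**Assumption 2.2** The bandwidths are deterministic, with $0<h\le1$, $N\to\infty$, $b\to0$ and $\lambda/\log n\to\infty$.

**Assumption 2.3** The pairs $(X_i,Y_i)$ are independent and identically distributed. On $B$, the function $v(u)=E(U_1^2\mid X_1=u)$ is continuous and positive, and $E(|U_1|^{2+\delta}\mid X_1=u)$ is bounded for some $\delta>0$.

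**Assumption 2.4** On $2B$, the density $f$ agrees with a function $F\in C^\gamma$ such that $\inf F>0$.

*Remark 2.1* The kernel $L$ may be signed, asymmetric and of any order. Taking $L(0)=0$ gives the leave-one-out estimate. The conditions on $b$ are the usual ones for uniform consistency of $\widehat f$.

## 3 Asymptotic normality of internal estimator $\widetilde m_n(x)$: sharp conditions

Define the signed measures
$$M_0(dw)=L(w)\,dw-\delta_0(dw),\qquad M_j(dw)=L(w)\{L(w)-L(0)\}^j\,dw,\quad j=1,2,3.$$
Let $p_j\in\{0,1,\dots,\infty\}$ be the least order $|\alpha|$ of a nonzero moment $\int w^\alpha\,dM_j$. Thus $p_0$ is the usual order of $L$. Because the tails are exponential, $p_j=\infty$ only if $M_j=0$. Put
$$r_n(p)=b^p\ell^{-(p-\gamma)_+},\qquad r_n(\infty)=0,\qquad \tau_n=\max_{0\le j\le3}\lambda^{-j}r_n(p_j).\tag{3.1}$$
Note that $r_n(p)$ is nonincreasing in $p$. Finally, let $\phi=K_hm$, $m_h=\int\phi$, and
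$$\psi(y)=\frac{\phi(y)}{F(y)}-\int\frac{\phi(u)}{F(u)}L_b(u-y)\,du,\qquad s_n^2=\frac1n\Big\{\int\frac{K_h^2v}{F}+\operatorname{Var}\psi(X_1)\Big\}.$$

**Theorem 3.1** *Let Assumptions 2.1 and 2.2 hold, let $\gamma>0$ with $2\gamma\notin\mathbb N$, and suppose that $d\ge2$ or that $L$ is even. Consider the condition*
$$\sqrt N\,(b^{2\gamma}+\tau_n)\to0.\tag{3.2}$$

(i) *If (3.2) holds, then $(\widetilde m_n-m_h)/s_n\xrightarrow{\mathscr D}\mathcal N(0,1)$ whenever $m\in C^\gamma$ and Assumptions 2.3 and 2.4 hold.*

(ii) *If (3.2) fails, there is a density $f$, independent of $n$, that satisfies Assumption 2.4, is bounded above and away from zero on its support $3B$, and has the following property. With $m\equiv1$ and independent standard normal errors, there is no sequence $c_n>0$ for which $(\widetilde m_n-1)/c_n\xrightarrow{\mathscr D}\mathcal N(0,1)$.*

*Remark 3.1* We always have $s_n^2\asymp1/N$. If $h\to0$ and $b/h\to0$, then $Ns_n^2\to v(0)f(0)^{-1}\int K^2$. The model in (ii) meets the distributional assumptions of both theorems in [3], so the failure is caused by estimating $f$.

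Call a family of kernels *adequate for $\gamma$* if the following holds for every $h=n^{-a}$ with $1/(d+4)<a<1/d$. There are a kernel $L$ in the family and a sequence $b$ as in Assumption 2.2 such that
$$(\widetilde m_n-m(0))/s_n\xrightarrow{\mathscr D}\mathcal N(0,1)$$
whenever $m\in C^2$ and Assumptions 2.3 and 2.4 hold. This is the range of $a$ in [3, Remark 3.1].

**Theorem 3.2** *Let $d\ge2$. The family of all kernels $L$ allowed by Assumption 2.1 is adequate for $\gamma$ if and only if $\gamma\ge\gamma_d$, with $\gamma_d$ as in (1.3).*

Call $L$ *uniform* if $L(w)\in\{0,L(0)\}$ almost everywhere.

**Theorem 3.3** *Let $d\ge1$, and let $L$ in Assumption 2.1 be even and nonnegative. Set $\kappa=2$ if $\int L^2\ne L(0)$, $\kappa=4$ if $L$ is uniform, and $\kappa=3$ otherwise. Then $\{L\}$ is adequate for $\gamma$ if and only if*
$$\gamma\ge\max\Big\{\frac d{d+\kappa},\;2-\frac{2\kappa}d\Big\}.$$

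For the Gaussian and Epanechnikov kernels $\kappa=2$, so the thresholds for $d=1,2,3,4$ are $1/3$, $1/2$, $2/3$ and $1$.

When $h=1$, the estimator targets the integral $\int Km$ at rate $\sqrt n$, as in [5]. Making $b^\gamma$ negligible at this rate requires $\gamma>d/2$. The true threshold is lower.

**Corollary 3.1** *Let $h=1$ and $d\ge2$. Put $\gamma_d'=d/4$ for $d=2,3$, $\gamma_4'=6/5$, and $\gamma'_d=(d-2)/2$ for $d\ge5$. If $\gamma>\gamma_d'$, some $L$ and $b$ as in Assumptions 2.1 and 2.2 give the conclusion of Theorem 3.1(i). If $\gamma<\gamma'_d$, none do.*

The restriction to $d\ge2$ in Theorem 3.2 is essential.

**Theorem 3.4** *Let $d=1$, let $K$ be as in Assumption 2.1, and let Assumption 2.3 hold. Suppose that $m\in C^2$, that $f$ is continuous and positive at $0$, and that $nh\to\infty$ and $nh^5\to0$. Take*
$$L(w)=e^{-w}\mathbf 1_{\{w>0\}}+\tfrac12\mathbf 1_{\{w=0\}},\qquad b=(nh)^{1/3}/n.$$
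*Then $\sqrt{nh}\,(\widetilde m_n-m(0))\xrightarrow{\mathscr D}\mathcal N\big(0,v(0)f(0)^{-1}\int K^2\big)$.*

## 4 Conclusion

For independent data, knowledge of the density in [3] can be dispensed with in dimension one under continuity alone. In higher dimensions, doing so by (1.2) over the whole range of power bandwidths costs exactly the smoothness $\gamma_d$. A uniform kernel is optimal for $2\le d\le5$, while for $d\ge6$ the optimum is reached by signed kernels satisfying $\int L^2=L(0)$ and $\int L^3=L(0)^2$.

The lower bounds concern the estimator (1.2) under Assumptions 2.1 and 2.2, and they are not minimax bounds over all estimators. They apply also to $\varphi$-mixing data, which include independent data. The positive results are proved only for independent data.

## 5 Some lemmas and the proofs of main results

**Lemma 5.1**

(a) *If $d\ge2$ or $L$ is even, then $|\widehat L(\xi)|^2\ne\operatorname{Re}\widehat L(\xi)$ for some $\xi$.*

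(b) *If $L$ is uniform, then $p_0\le2$ and $M_1=M_2=M_3=0$. Otherwise $\tau_n\ge\max\{\lambda^{-1}r_n(2),\lambda^{-3}\}$ for large $n$.*

(c) *For every $q$, there is a smooth, even, compactly supported kernel with $p_0\ge q$ and $p_1,p_2\ge2$.*

*Proof* (a) Suppose not. Then $2\widehat L-1$ has modulus one, so it equals $e^{\mathrm i\vartheta}$ for a unique continuous real $\vartheta$ with $\vartheta(0)=0$. Since $L$ is real, uniqueness shows that $\vartheta$ is odd. If $d\ge2$, every sphere centred at $0$ is connected and so contains a zero of $\vartheta$. If $L$ is even, then $\vartheta\equiv0$. In both cases $\widehat L(\xi)=1$ for arbitrarily large $|\xi|$, contrary to the Riemann–Lebesgue lemma.

(b) A uniform kernel is nonnegative, which gives the first assertion. For any other kernel,
$$\int|w|^2\,d(M_1+L(0)M_0)=\int|w|^2L^2>0,\qquad \int d(M_3+L(0)M_2)=\int L^2\{L-L(0)\}^2>0.$$
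Hence $\min(p_0,p_1)\le2$ and $\min(p_2,p_3)=0$.

(c) All functions in this construction are smooth, even and compactly supported. Let $Q$ be a kernel of order at least $q$. Choose $R$ with $R(0)=1$, $\int R^3>0$, and vanishing moments of orders $0,\dots,q$. To obtain $R$, take a nonnegative bump of height one and small radius $\eta$, and cancel its moments by a correction of size $O(\eta^d)$ in a fixed annulus.

Let $J(L)=\int L^3-(\int L^2)^2$. Then $J(Q+sR)\to-\infty$ as $s\to\infty$, and $J(Q+\epsilon^{-2d/5}R(\cdot/\epsilon))\to+\infty$ as $\epsilon\to0$. So there is a segment $L^{(s)}$, $0\le s\le1$, of kernels of order at least $q$ at whose ends $J$ has opposite signs.

For small $\epsilon'$, the contraction principle gives a solution $y(s)$ of
$$L^{(s)}(0)+y=\int\{L^{(s)}+yR(\cdot/\epsilon')\}^2$$
that is continuous in $s$ and bounded uniformly in $s$ and $\epsilon'$. Adding $y(s)R(\cdot/\epsilon')$ changes $J$ by $O(\epsilon'^d)$. By the intermediate value theorem, one of the modified kernels satisfies both $\int L^2=L(0)$ and $\int L^3=L(0)^2$. Its measures $M_1$ and $M_2$ have total mass zero, and their first moments vanish by symmetry. □

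Write $D_jF(u)=\int F(u-bw)\,M_j(dw)$.

**Lemma 5.2** *If $F,G\in C^\gamma$ and $2\gamma\notin\mathbb N$, then*
$$\Big|\int K_h\,G\,D_jF\Big|\le C\|F\|_{C^\gamma}\|G\|_{C^\gamma}\{b^{2\gamma}+r_n(p_j)\}.$$

*Proof* We may assume that both norms are one and that $p=p_j<\infty$. Taylor's formula gives $\|D_jF\|_\infty\le Cb^{\min(p,\gamma)}$. This suffices if $p<\gamma$ or $b\ge h$, so let $p>\gamma$ and $b<h$.

Take a Schwartz function $\chi$ with $\widehat\chi=1$ on $B$ and $\widehat\chi=0$ outside $2B$, and put $P_\sigma F=\chi_\sigma*F$. Then $\|F-P_\sigma F\|_\infty\le C\sigma^\gamma$ and $\|\nabla^pP_\sigma F\|_\infty\le C\sigma^{\gamma-p}$. Decompose
$$F=P_hF+\sum_{\sigma=h,h/2,\dots}E_\sigma,\qquad E_\sigma=P_{\sigma/2}F-P_\sigma F.$$
Taylor's formula yields
$$\|D_jP_hF\|_\infty\le Cr_n(p),\qquad \|D_jE_\sigma\|_\infty\le C\sigma^\gamma\min(1,b/\sigma)^p.$$

The spectrum of $D_jE_\sigma$ lies in $\{|\xi|\ge1/\sigma\}$. It is therefore orthogonal to the Schwartz function $(P_{8\sigma}K_h)(P_{8\sigma}G)$, whose spectrum lies in $\{|\xi|\le1/(2\sigma)\}$. This function is within $C\{(\sigma/h)^p+\sigma^\gamma\}$ of $K_hG$ in $L^1$. The terms $E_\sigma$ thus contribute at most
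$$C\sum_\sigma\{(\sigma/h)^p+\sigma^\gamma\}\,\sigma^\gamma\min(1,b/\sigma)^p.$$
The part containing $(\sigma/h)^p$ is at most $Cb^ph^{\gamma-p}=Cr_n(p)$. The other part is at most $Cb^{2\gamma}$ if $2\gamma<p$, and at most $Cb^ph^{2\gamma-p}\le Cr_n(p)$ if $2\gamma>p$. □

Suppose now that $F$ takes values in $[c_0,C_0]\subset(0,\infty)$. Fix a smooth compactly supported $\Psi$ with $\Psi(y)=1/y$ on $[c_0/2,2C_0]$. Define $\widehat f^*$ and $\psi^*$ by using $L_b^*=L_b\mathbf 1_B$ in place of $L_b$. They differ from $\widehat f$ and $\psi$ by $O(e^{-c/b})$, uniformly. Put
$$T_n=\frac1n\sum_{i=1}^n\phi(X_i)\Psi(\widehat f^*(X_i)),\qquad \beta_n=ET_n-m_h.$$
The number $\beta_n$ depends on $f$ only through its restriction to $2B$. When $m\equiv1$, we write it as $\beta_n(F)$.

**Lemma 5.3** *Let Assumptions 2.1–2.4 hold and let $m\in C^\gamma$. Then $s_n^2\asymp1/N$ and*
$$\widetilde m_n-m_h=\beta_n+s_nZ_n+o_P(N^{-1/2}+b^{2\gamma}),\qquad Z_n\xrightarrow{\mathscr D}\mathcal N(0,1).\tag{5.1}$$
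*If $b/h\to0$, then $\operatorname{Var}\psi(X_1)=o(h^{-d})$.*

*Proof* Uniformly on $B$, we have $E\widehat f^*(u)\to f(u)$. If $\epsilon_n\to0$ slowly enough, Bernstein's inequality gives
$$P\{|\widehat f^*(u)-f(u)|>\epsilon_n\}\le2e^{-c\lambda\epsilon_n^2}=O(n^{-10}),\qquad u\in B.\tag{5.2}$$
The same holds conditionally on $X_i=u$, since the diagonal term is $O(1/\lambda)$. Let $\Omega_n$ be the event that $|\widehat f^*(X_i)-f(X_i)|\le\epsilon_n$ for all $X_i\in B$. Then $P(\Omega_n^c)=O(n^{-9})$.

Given the design, the errors are independent and centred. On $\Omega_n$, replacing $\widehat f$ by $F$ in the error part of (1.2) therefore has conditional mean square $o(n^{-2})\sum_iK_h^2(X_i)$. Hence
$$\widetilde m_n=T_n+\frac1n\sum_i\frac{K_h(X_i)U_i}{F(X_i)}+o_P(N^{-1/2})+O_P(e^{-c/b}).\tag{5.3}$$

Let $W=T_n-n^{-1}\sum_i\psi^*(X_i)$. Define $W'$ by deleting $X_1$ from every sum, including the one in $\widehat f^*$, while keeping the factors $1/n$. The Efron–Stein inequality [10, Theorem 3.1] and symmetry give $\operatorname{Var}W\le nE(W-W')^2$. With $V_i=\phi(X_i)L_b^*(X_i-X_1)$, the mean value theorem gives
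$$n(W-W')=\phi(X_1)\Psi(\widehat f^*(X_1))+\frac1n\sum_{i\ge2}V_i\Psi'(\theta_i)-\psi^*(X_1),\tag{5.4}$$
where $|\theta_i-\widehat f^*(X_i)|\le C/\lambda$.

The $V_i$ are conditionally independent and identically distributed given $X_1$. Direct integration and Young's inequality show that
$$EV_2^2\le Ch^{-d}b^{-d},\qquad E\big[E(|V_2|\mid X_1)^2\big]\le Ch^{-d}.$$
Thus $n^{-1}\sum|V_i|$ has $L^2$ norm $O(h^{-d/2})$, as does $\phi(X_1)$.

In (5.4), replace $\Psi(\widehat f^*(X_1))$ by $1/F(X_1)$ and $\Psi'(\theta_i)$ by $-1/F^2(X_i)$. The error is $o(h^{-d/2})$ in $L^2$ on $\Omega_n$. It is also negligible on $\Omega_n^c$, since all terms are $O(n^2)$. Next replace $n^{-1}\sum V_i/F^2(X_i)$ by its conditional mean given $X_1$, with $L^2$ error $O(h^{-d/2}\lambda^{-1/2})$. This mean is $(1-1/n)(\phi/F-\psi^*)(X_1)$, so the remaining terms cancel up to $O(h^{-d/2}/n)$ in $L^2$. Therefore $\operatorname{Var}W=o(1/N)$.

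Now (5.3) gives (5.1), with $s_nZ_n$ the average of the independent variables
$$K_h(X_i)U_i/F(X_i)+\psi^*(X_i)-E\psi^*(X_i).$$
Their variance is $ns_n^2(1+o(1))\asymp h^{-d}$, and their absolute moment of order $2+\delta$ is $O(h^{-d(1+\delta)})$. Lyapunov's theorem applies because $N\to\infty$.

Finally, translating $\phi/F$ by $bw$ changes it in $L^2$ by at most $Ch^{-d/2}(b|w|/h)^{\min(\gamma,1)}$. Integrating against $|L(w)|$ proves the last assertion. □

**Lemma 5.4** *Under the assumptions of Lemma 5.3, there are functions $A_0,\dots,A_3$, bounded in $C^\gamma$ uniformly in $n$, such that $A_j=(-1)^jF^{-j-1}+o(1)$ uniformly on $B$ and*
$$\beta_n=-\sum_{j=0}^3\lambda^{-j}\int K_h\,mA_j\,D_jF+o(N^{-1/2}+b^{2\gamma}+\tau_n).\tag{5.5}$$
*If $F\pm e$ also arise from densities and take values in $[c_0,C_0]$, then*
$$|\beta_n(F+e)-\beta_n(F)|\le C\|e\|_\infty.\tag{5.6}$$
*If in addition $\|e\|_\infty\to0$ as $n\to\infty$, then*
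$$\frac{\beta_n(F+e)+\beta_n(F-e)}2-\beta_n(F)=\int K_h\frac{(L_b*e)^2-e\,(L_b*e)}{F^2}+o(\|e\|_\infty^2).\tag{5.7}$$
*The $o$-terms are uniform over such $F$ in a bounded subset of $C^\gamma$.*

*Proof* For $g$ in the open convex set $\{g\in C(B):g>0,\ \int_Bg<1\}$, define a probability measure on $\mathbb R$ and a functional by
$$\pi_g=\delta_0+\int_B(\delta_{L_b(w)/n}-\delta_0)g(w)\,dw,\qquad \mathcal A_j(g)=\frac1{j!}\int\Psi^{(j)}\Big(y+\frac{L(0)}\lambda\Big)\pi_g^{*(n-1)}(dy).$$
For $u\in B$, put $g_u=F(u-\cdot)$ and $A_j(u)=\mathcal A_j(g_u)$. Since $\pi_{g_u}$ is the law of $L_b^*(u-X_1)/n$, we have
$$\beta_n=\int\phi\,(FA_0-1).\tag{5.8}$$

The functional $\mathcal A_j$ is a polynomial in $g$. Each differentiation in a direction $e$ produces a factor at most $n$ and a difference operator of step $L_b(w)/n$, integrated against $e(w)\,dw$. Its $\nu$th derivative therefore has norm at most $\|\Psi^{(j+\nu)}\|_\infty\|L\|_1^\nu$, for every $n$. This proves (5.6). The map $u\mapsto g_u$ is of class $C^\gamma$ into $C(B)$, so the chain rule bounds $A_j$ in $C^\gamma$ on a fixed neighbourhood of $B$. We extend $A_j$ to $\mathbb R^d$ by a cutoff.

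The difference steps are $O(1/\lambda)$. For fixed $\nu$, the law $\pi_{g_u}^{*(n-1-\nu)}$ has mean $F(u)+o(1)$ and variance $O(1/\lambda)$. Consequently, for $\nu\ge0$,
$$\mathcal A_j^{(\nu)}(g_u)[e(u-\cdot),\dots,e(u-\cdot)]=\frac{\Psi^{(j+\nu)}(F(u))}{j!}\,(L_b*e)^\nu(u)+o(\|e\|_\infty^\nu).$$
The case $\nu=0$ gives the stated limit of $A_j$. To obtain (5.7), expand (5.8) to second order in $e$. The linear terms cancel exactly between $e$ and $-e$, the cases $\nu=1,2$ give the quadratic term, and the remainder is $O(\|e\|_\infty^3)$.

It remains to prove (5.5). Let $S(u)=n^{-1}\sum_{i\ge2}L_b^*(u-X_i)$. By (5.2) and exchangeability,
$$1+O(n^{-1})=E\big[\widehat f^*(u)\Psi(\widehat f^*(u))\big]=\int_{|w|\le1/b}L(w)F(u-bw)\,E\Psi\Big(S(u)+\frac{L(w)}\lambda\Big)dw.$$
Expanding $\Psi$ to third order about $S(u)+L(0)/\lambda$ gives, on $B$,
$$1=FA_0+\sum_{j=0}^3\lambda^{-j}A_jD_jF+O\Big(n^{-1}+e^{-c/b}+\lambda^{-4}\int|L|\,|L-L(0)|^4\Big).$$
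The last error term vanishes if $L$ is uniform, and otherwise it is $o(\tau_n)$ by Lemma 5.1(b). Substitution in (5.8) proves (5.5). □

For $0<\mu<1/(2\operatorname{vol}(3B))$, let $\mathcal U_\mu=\{F\in C^\gamma:\mu/2\le F\le2\mu\}$. Each member agrees on $2B$ with a density that is supported on $3B$ and is continuous and positive there. We use one function $\Psi$ for all of $\mathcal U_\mu$. The next lemma is a standard gliding hump argument.

**Lemma 5.5** *Let $\gamma\notin\mathbb N$, $0<\eta<\mu/2$, $c_1>0$ and $\xi\in\mathbb R^d$. Along an infinite set of $n$, let $\rho_n>0$ and $0<\sigma_n\to0$, and put*
$$e_{n,\theta}(u)=\sigma_n^\gamma\cos(\xi\cdot u/\sigma_n+\theta).$$
*Suppose that every finite trigonometric sum $F$ with $\|F-\mu\|_\infty<\eta$ satisfies $\max_\theta|\beta_n(F+e_{n,\theta})|\ge c_1\rho_n$ for all large $n$ in this set. Then some $F\in\mathcal U_\mu$ satisfies $|\beta_n(F)|\ge c_1\rho_n/2$ for infinitely many of these $n$.*

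*Proof* Start from $F_0=\mu$. Choose $F_k=F_{k-1}+e_{n_k,\theta_k}$ successively, with $|\beta_{n_k}(F_k)|\ge c_1\rho_{n_k}$. The $n_k$ can be taken to grow so fast that
$$\sigma_{n_{k+1}}\le\frac{\sigma_{n_k}}2,\qquad\sum_k\sigma_{n_k}^\gamma<\eta,\qquad C\sum_{l>k}\sigma_{n_l}^\gamma\le\frac{c_1\rho_{n_k}}2,$$
with $C$ from (5.6). The limit $F$ is a lacunary series of Weierstrass type, which belongs to $C^\gamma$ because $\gamma\notin\mathbb N$. Now apply (5.6). □

*Proof of Theorem 3.1* Lemma 5.2 with $G=mA_j$, together with (5.5), shows that (3.2) implies $\beta_n=o(N^{-1/2})$. Part (i) then follows from (5.1).

For (ii), suppose that no counterexample exists. We shall deduce (3.2). For every $\mu$ and every $F\in\mathcal U_\mu$, we have $P(\widetilde m_n\le1)\to1/2$. By (5.1), this forces
$$\beta_n(F)=o(N^{-1/2}+b^{2\gamma}).\tag{5.9}$$

*Step 1: $\sqrt Nb^{2\gamma}\to0$.* Otherwise there is a subsequence along which $\beta_n(F)=o(b^{2\gamma})$ for each such $F$. Take $\xi$ from Lemma 5.1(a) and $\sigma_n=b$. Then
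$$L_b*e_{n,\theta}(u)=b^\gamma\operatorname{Re}\{\widehat L(\xi)e^{\mathrm i(\xi\cdot u/b+\theta)}\}.$$
Averaging (5.7) over $\theta=0$ and $\theta=\pi/2$ yields
$$\frac14\sum_{l=0}^3\beta_n(F+e_{n,l\pi/2})=\frac{b^{2\gamma}}2\{|\widehat L(\xi)|^2-\operatorname{Re}\widehat L(\xi)\}\int\frac{K_h}{F^2}+o(b^{2\gamma}).$$
If $\|F-\mu\|_\infty<\eta$ with $\eta$ small, the integral is at least $1/(2\mu^2)$. Lemma 5.5 with $\rho_n=b^{2\gamma}$ gives a contradiction.

*Step 2: $\sqrt N\tau_n\to0$.* Otherwise pass to a subsequence with $\sqrt N\tau_n\ge c$. By Step 1 and (5.9),
$$\beta_n(F)=o(\tau_n)\quad\text{for every }\mu\text{ and every }F\in\mathcal U_\mu,\tag{5.10}$$
and the remainder in (5.5) is $o(\tau_n)$. We omit the indices with $p_j=\infty$, and put $\tau_n'=\max_j\lambda^{-j}b^{p_j}\le\tau_n$. If $F$ has bounded derivatives of all orders, then uniformly
$$D_jF=b^{p_j}\{\Delta_jF+o(1)\},\qquad \Delta_j=\sum_{|\alpha|=p_j}\frac{\int w^\alpha\,dM_j}{\alpha!}(-\partial)^\alpha.\tag{5.11}$$

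*Case A: $\tau_n'/\tau_n\not\to0$.* Along a further subsequence, $h$ converges and $\lambda^{-j}b^{p_j}/\tau_n\to\omega_j$, with some $\omega_{j_0}>0$. Choose $\alpha$ with $|\alpha|=p_{j_0}$ and $\int w^\alpha dM_{j_0}\ne0$. For small $\eta$, let $G$ be a smooth function with values in $[1/2,2]$ that equals $1+\eta u^\alpha$ on $2B$ and $1$ outside $3B$. By (5.5) and (5.11),
$$\frac{\beta_n(\mu G)}{\tau_n}\to\sum_j(-1)^{j+1}\omega_jI_j\,\mu^{-j},\qquad I_j=\lim\int K_hG^{-j-1}\Delta_jG.$$
On $B$, the function $\Delta_{j_0}G$ is a nonzero constant, so $I_{j_0}\ne0$ for small $\eta$. The limit is thus a nonzero polynomial in $1/\mu$. This contradicts (5.10).

*Case B: $\tau_n'/\tau_n\to0$.* Then $\ell\to0$, and $\tau_n=\max_j\lambda^{-j}\ell^\gamma(b/\ell)^{p_j}$ for large $n$. Pass to a subsequence on which $b/\ell$ converges, $h/\ell\to h_0$, and
$$\lambda^{-j}\ell^\gamma(b/\ell)^{p_j}/\tau_n\to\omega_j,\qquad\text{with some }\omega_{j_0}=1.$$
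For each $\xi$, the limits $\zeta_j=\lim(b/\ell)^{-p_j}\widehat M_j(b\xi/\ell)$ exist. Choose a small $\xi$ in a direction in which the leading Taylor term of $\widehat M_{j_0}$ does not vanish. Then $\zeta_{j_0}\ne0$ and $\widehat K(h_0\xi)\ne0$.

With $\sigma_n=\ell$, we have
$$D_je_{n,\theta}(u)=\ell^\gamma\operatorname{Re}\{\widehat M_j(b\xi/\ell)e^{\mathrm i(\xi\cdot u/\ell+\theta)}\}.$$
For a finite trigonometric sum $F$ close to $\mu$, (5.11) gives $\lambda^{-j}D_jF=O(\tau_n')$. Since $h\to0$, it follows from (5.5) that
$$\frac{\beta_n(F+e_{n,\theta})}{\tau_n}\to\widehat K(h_0\xi)\operatorname{Re}\Big\{e^{\mathrm i\theta}\sum_j\omega_j\zeta_j\,(-F(0))^{-j-1}\Big\}.$$
The sum is a nonzero polynomial in $1/F(0)$. We can therefore choose $\mu$, $\theta$ and $\eta$ so that the limit is bounded away from zero for $|F(0)-\mu|\le\eta$. Lemma 5.5 with $\rho_n=\tau_n$ now contradicts (5.10). Hence (3.2) holds. □

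*Proof of Theorems 3.2 and 3.3* For $m\in C^2$ and $a>1/(d+4)$, we have $m_h-m(0)=O(h^2)=o(s_n)$. Adequacy is monotone in $\gamma$, and all the thresholds are less than $2$, so we may take $\gamma<2$. To arrange $2\gamma\notin\mathbb N$, we increase $\gamma$ slightly when proving failure below a threshold. When proving sufficiency for a fixed $a$, we decrease it slightly, which the strict inequalities below allow.

Write $h=N^{-t}$, where $t=a/(1-ad)$ ranges over $(1/4,\infty)$. If $b=hN^{-z/d}$ with $0<z<1$, then
$$\lambda=N^{1-z},\qquad b^{2\gamma}=N^{-2\gamma(t+z/d)},\qquad r_n(2)=N^{-\gamma t-2z/d}.$$
We compare (3.2) with the system
$$z<z^*,\qquad \gamma\Big(t+\frac zd\Big)>\frac14,\qquad \gamma t+\frac{2z}d+\iota(1-z)>\frac12,\tag{5.12}$$
where $(z^*,\iota)$ depends on the type of kernel.

- *Even nonnegative kernels.* Here $p_0=2$, and $\int dM_2>0$ unless $L$ is uniform. Also $p_1=0$ if $\int L^2\ne L(0)$, and $p_1\ge2$ otherwise. So $\tau_n=\max\{r_n(2),\lambda^{-k}\}$, with $k=1,2,\infty$ for $\kappa=2,3,4$ respectively. This gives $(z^*,\iota)=(\kappa/4,0)$.
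- *Uniform kernels.* Here $\tau_n\ge r_n(2)$, with equality if $L$ is even. This gives $(z^*,\iota)=(1,0)$.
- *Nonuniform kernels.* By Lemma 5.1(b), $\tau_n\ge\max\{\lambda^{-1}r_n(2),\lambda^{-3}\}$. The kernels of Lemma 5.1(c) exceed this bound by at most $(b/h)^q$, which is $o(N^{-1/2})$ for large $q$. This gives $(z^*,\iota)=(5/6,1)$.

In each case, a solution $z>0$ of (5.12) yields (3.2) for the given kernel, or for a suitable kernel of the given type.

Conversely, let $t$ be so close to $1/4$ that $\gamma t<1/2$, and let any sequence $b$ satisfy Assumption 2.2 and (3.2). Then $b<h$ eventually, since $b\ge h$ implies $\tau_n\ge r_n(p_0)\ge h^\gamma$. So $b=hN^{-z_n/d}$ with $0<z_n<1$, and every limit point of $z_n$ satisfies (5.12) with weak inequalities. Let $t\downarrow1/4$ along values for which the type of kernel is constant. By compactness, adequacy implies that the weak system is solvable at $t=1/4$.

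A positive solution of that weak system, decreased slightly, solves the strict system for any given $t>1/4$. It therefore remains to solve the weak system at $t=1/4$.

For $\iota=0$, the best choice is $z=z^*=\kappa/4$. The conditions become $\gamma\ge d/(d+\kappa)$ and $\gamma\ge2-2\kappa/d$, which proves Theorem 3.3.

For $\iota=1$, $d\ge2$ and $\gamma<1$, the best choice is the least $z$ allowed by the second inequality, namely $z=d(1/\gamma-1)/4$. The other two inequalities become $\gamma\ge3d/(3d+10)$ and $\gamma^2+d\gamma\ge d-2$. The threshold over all kernels is thus
$$\min\Big[\max\Big\{\frac d{d+4},\,2-\frac8d\Big\},\ \max\Big\{\frac{3d}{3d+10},\,\frac{\sqrt{d^2+4d-8}-d}2\Big\}\Big].$$
For $d\le5$, the first maximum equals $d/(d+4)$ and is the smaller one. For $d\ge6$, it equals $2-8/d$ and is the larger one. In the second maximum, the first entry dominates exactly when $3d^2-20d-200\le0$, that is, when $d\le12$. This gives (1.3). □

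*Proof of Corollary 3.1* As above, we may assume $2\gamma\notin\mathbb N$. Here $r_n(p)=b^p$, and the same comparison applies with $t=0$.

For uniform kernels, (3.2) requires $\sqrt n\,b^2\to0$. This is compatible with $\lambda\to\infty$ only if $d\le3$, and then (5.12) gives the threshold $d/4$. For nonuniform kernels, (5.12) reads $z<5/6$, $\gamma>d/(4z)$ and $z(1-2/d)<1/2$, which gives the threshold $\max\{3d/10,(d-2)/2\}$. The smaller of the available thresholds is $\gamma_d'$. □

*Proof of Theorem 3.4* Let $G(u)=\sum_{j:X_j<u}e^{-(u-X_j)/b}$. Almost surely, $\lambda\widehat f(X_i)=G(X_i)+1/2$, where $\lambda=N^{1/3}$.

By continuity of $f$ at $0$, we have $EG(u)/\lambda\to f(0)$ uniformly for $|u|\le2h$. For fixed $\epsilon>0$ and large $n$, Chernoff's bound gives $P\{|G(u)/\lambda-f(0)|>\epsilon\}\le2e^{-c\lambda}$. Apply this at the $O(N)$ points of a grid of mesh $1/n$ in $[-2h,2h]$. Since $e^{u/b}G(u)$ is nondecreasing and $e^{1/\lambda}\to1$, we obtain
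$$\sup_{|u|\le h}|G(u)/\lambda-f(0)|\xrightarrow{P}0.\tag{5.13}$$

Where $G>0$, the function $\log G$ has slope $-1/b$ between design points and jumps by $\log\{1+1/G(X_i)\}$ at $X_i$. Integration by parts, (5.13) and $\|\phi'\|_1\le C/h$ give, with probability tending to one,
$$b\sum_i\phi(X_i)\log\Big(1+\frac1{G(X_i)}\Big)=\int\phi-b\int\phi'\log\frac G\lambda=m_h+O(b/h).$$
Since $\log(1+1/y)=(y+1/2)^{-1}+O(y^{-3})$ as $y\to\infty$, it follows that
$$\frac1n\sum_i\frac{\phi(X_i)}{\widehat f(X_i)}=m_h+O_P(b/h+\lambda^{-2})=m(0)+O_P(h^2+N^{-2/3}).$$
The last error is $o_P(N^{-1/2})$. By (5.13) and the argument for (5.3), the remaining part of $\widetilde m_n$ equals $n^{-1}\sum_iK_h(X_i)U_i/f(0)+o_P(N^{-1/2})$. Lyapunov's theorem completes the proof. □
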